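\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary approach to the Risk of Wavelet Density Estimators for randomly-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifetime density can be estimated from right-censored data by projecting the Kaplan-Meier measure onto a wavelet space. The estimator is hard to analyze because the Kaplan-Meier weights are dependent and have random denominators. This is usually handled with martingales, an i.i.d.\ representation, or an exponential inequality for the Kaplan-Meier process.

\medskip

We replace these tools by a short induction on the sample size, which uses only the first two moments of a binomial variable. For the estimator of Schnaidt Grez and Vidakovic (2017), with unknown censoring distribution, it gives the $\mathbb{L}_2$ risk bound $C_12^J/N+C_22^{-2sJ}$ for every sample size $N$ and resolution $J$, up to the end of the support. The same induction gives the bias bound and pointwise asymptotic normality.

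\medskip

Some statements of that paper are false as printed, so we prove corrected versions and show that the corrections are necessary. In particular, when $2^J\asymp N/\log N$ the risk has exact order $1/\log N$, rather than the announced $(N^{-1}\log N)^s$.
\end{abstract}

\section{Introduction}\label{Intro}

In follow-up studies, many lifetimes are only known to exceed the time at which observation stopped. A density estimator must compensate for these lost lifetimes, and the usual remedy is to divide the contribution of each observed lifetime by its probability of being observed. When this probability is known, the estimator is an average of independent terms. When it is estimated from the same sample, the terms become dependent.

\medskip

Schnaidt Grez and Vidakovic \cite{SV} study such an estimator, built from periodized wavelets at resolution $J$, and call it the partial-data estimator. Their main result (Propositions 1 and 2 of \cite{SV}, with the remarks that follow them) is that, for a density $f$ of Sobolev smoothness $s$,
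\begin{equation}\label{eq:main}
\E\|\hat f-f\|_2^2\le C_1\frac{2^J}{N}+C_2\,2^{-2sJ}\,,
\end{equation}
whether the censoring distribution $G$ is known or is replaced by its Kaplan-Meier estimate $\hat G$. This gives the rate $N^{-2s/(2s+1)}$. Their Proposition 3 concerns asymptotic normality.

\medskip

In this paper we give a self-contained proof of (\ref{eq:main}). The idea is to compare the estimated weights $\hat w_i$ with the true weights $w_i$ through the chi-square distance $\sum_i(\hat w_i-w_i)^2/\hat w_i$. Dividing by the \emph{estimated} weight moves the Kaplan-Meier estimator into a numerator, and the expectation can then be bounded in one line. Since the Kaplan-Meier measure has mass at most one, the Cauchy-Schwarz inequality turns this into a bound on $\sum_i|\hat w_i-w_i|$, which is all that (\ref{eq:main}) needs.

\medskip

The statements of \cite{SV} cannot all be proved literally. We make three corrections, each of which is shown to be necessary in Appendix \ref{app:corr}. Write $J_N=\lfloor\log_2N-\log_2\log N\rfloor$.
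\begin{enumerate}[(a)]
\item Propositions 1 and 2 of \cite{SV} announce the risk $\mathcal{O}(N^{-s}\log^sN)$ at $J=J_N$. This omits the first term of (\ref{eq:main}). The true order is $1/\log N$.
\item The bound (\ref{eq:main}) is uniform over a ball of the periodic Sobolev space, and not over all of $W_2^s([0,1])$.
\item The normalization in the central limit theorem is of order $\sqrt{N/2^J}$ instead of $\sqrt N$, and the variance differs from the printed one.
\end{enumerate}
Otherwise our hypotheses are weaker than those of \cite{SV}. We need no lower bound on $1-\hat G$, no censoring density, and no comparison between the tails of the two distributions.

\subsection{Earlier and recent work on the problem}

For unknown $G$, the argument in \cite[Appendix C]{SV} assumes a deterministic lower bound on $1-\hat G$ and then refers to the proof for known $G$. That proof relies on independent and unbiased summands, so the effect of estimating $G$ remains to be controlled.

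\medskip

The closest work, and the shortest complete route to a bound like (\ref{eq:main}) that we know, is that of Brunel and Comte (2005) \cite{BC}, who obtain non-asymptotic and adaptive results for projection estimators. They compare estimated weights with true weights, and we keep that plan. Their comparison uses a modified Kaplan-Meier estimator, on an interval where the probability of being at risk stays positive, and rests on the exponential inequality of Bitouz\'e, Laurent and Massart (1999) \cite{BLM}. Lemma 1 below takes the place of that inequality. It needs neither the modification nor a positive probability of being at risk at the endpoint.

\medskip

A second approach approximates Kaplan-Meier integrals by i.i.d.\ averages, as in Stute (1995) \cite{Stute95}. It is used in \cite{SV} for the bias and the limiting distribution. Lo, Mack and Wang (1989) \cite{LMW} use a representation of this type to obtain the mean squared error and asymptotic normality of kernel estimators; see also Mielniczuk (1986) \cite{Miel}. Li (2003, 2007) \cite{Li03,Li07} treats thresholded wavelet estimators on an interval that stops short of the end of the support.

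\medskip

A third approach uses counting-process martingales. Yang (1992) \cite{Yang} bounds in this way the mean square of the ratio between a survival function and its Kaplan-Meier estimate, and Fern\'andez and Rivera (2020) \cite{FR} obtain limit laws for quadratic functionals over the whole support. Recently, Cui and Papanicolaou (2026) \cite{CP} derived finite-sample concentration at a fixed time, under a lower bound on the probability of being at risk.

\medskip

Several of our ingredients are classical. The conditional binomial structure of the product-limit estimator goes back to Kaplan and Meier (1958) \cite{KM}. The recursion for the weights is a form of the redistribute-to-the-right construction of Efron (1967) \cite{Efron}, and their inverse-probability form is discussed by Satten and Datta (2001) \cite{SD}. Mauro (1985) \cite{Mauro} showed combinatorially that Kaplan-Meier integrals of non-negative functions are biased downwards, and our bias bound also follows from Stute (1994) \cite{Stute94}. What we have not found in the literature is the chi-square bound (\ref{eq:chi}), its inductive proof, and its use for (\ref{eq:main}).

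\subsection{Facts about Periodic Wavelets}\label{wavelets}

Fix an integer $s\ge1$. Let $\phi$ be a scaling function with orthonormal integer translates, supported in an interval of length $L$, and let $K(x,y)=\sum_{k\in\mathbb{Z}}\phi(x-k)\phi(y-k)$. Assume that
\begin{equation}\label{eq:phi}
\theta:=\sup_x\sum_{k\in\mathbb{Z}}|\phi(x-k)|<\infty\,,\qquad \int K(x,y)(y-x)^l\,dy=\one_{\{l=0\}}\quad(0\le l<s)\,.
\end{equation}
These are part of conditions (i) and (iv) of \cite[Proposition 1]{SV}. Note that $|K(x,y)|\le\theta^2\one_{\{|x-y|\le L\}}$.

\medskip

The functions $\phi^{per}_{Jk}(x)=2^{J/2}\sum_{m\in\mathbb{Z}}\phi(2^J(x-m)-k)$, $0\le k<2^J$, are orthonormal in $\mathbb{L}_2([0,1])$. The projection onto their span $V_J$ is $f_J(x)=\int_0^1K_J(x,y)f(y)\,dy$, where
\begin{equation}\label{eq:KJ}
K_J(x,y)=\sum_{k=0}^{2^J-1}\phi^{per}_{Jk}(x)\phi^{per}_{Jk}(y)=2^J\sum_{m\in\mathbb{Z}}K\big(2^Jx,2^J(y+m)\big)\,.
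\end{equation}
All norms below are taken over $[0,1]$. The kernel vanishes unless $x$ and $y$ are within $L2^{-J}$ of each other modulo $1$. From (\ref{eq:KJ}), orthonormality and $\sum_k|\phi^{per}_{Jk}|\le\theta2^{J/2}$,
\begin{equation}\label{eq:upper}
\|K_J(\cdot,y)\|_2^2=K_J(y,y)\le\theta^22^J\,,\qquad\int_0^1|K_J(x,y)|\,dy\le2L\theta^2\,.
\end{equation}
Also, $1=(\int K(x,y)\,dy)^2\le2L\int K(x,y)^2dy=2L\,K(x,x)$, so that
\begin{equation}\label{eq:lower}
K_J(x,x)\ge 2^J/(2L)\qquad\text{when }2^J>L\,.
\end{equation}

Let $\mathcal{W}^s(M)$ be the set of densities whose restriction to $[0,1)$ has a $1$-periodic extension with $s$ weak derivatives and $\|f^{(s)}\|_2\le M$. The standard approximation bound, whose proof is recalled in Appendix \ref{app:1}, reads
\begin{equation}\label{eq:approx}
\|f-f_J\|_2^2\le C_2\,2^{-2sJ}\quad\text{for }f\in\mathcal{W}^s(M)\,,\qquad C_2=\big(2\theta^2L^{s+1}M/s!\big)^2\,.
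\end{equation}

\section{Analysis of the Partial-Data Estimator}\label{method}

\subsection{Model, assumptions and definition of the estimator.}

The lifetimes $X_1,\dots,X_N\ge0$ are i.i.d.\ with density $f$. The censoring times $T_1,\dots,T_N\ge0$ are i.i.d.\ with distribution function $G$, and are independent of the lifetimes. The data are $Y_i=\min(X_i,T_i)$ and $\delta_i=\one_{\{X_i\le T_i\}}$. Put $S(t)=\PP(T_1\ge t)$. Our standing assumption on the censoring is
\begin{equation}\label{eq:kappa}
S(1)\ge\kappa>0\,,\qquad\text{and we write}\quad\rho=1/\kappa-1\,.
\end{equation}
The condition $1-G(y)\ge C_Te^{-\alpha_1y}$ on $[0,1)$ of \cite{SV} gives (\ref{eq:kappa}) with $\kappa=C_Te^{-\alpha_1}$.

\medskip

As in the proofs of \cite{SV}, the time scale is treated as fixed, and the target is $f$ on $[0,1]$. The lifetimes may be supported in $[0,1]$ or may exceed $1$. To cover both cases, we set $K_J(x,Y_i)=0$ when $Y_i\ge1$, and likewise for $X_i$.

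\medskip

The Kaplan-Meier estimator of $S$ is
\begin{equation}\label{eq:KM}
\hat S(t)=\prod_{u<t}\left(1-\frac{\#\{i:\ T_i=u<X_i\}}{\#\{i:\ T_i\ge u,\ X_i>u\}}\right),
\end{equation}
where $u$ runs over the distinct censored observations. Both counts are observable, and $\hat S(Y_i)>0$ for every $i$. The true and estimated weights are
\[
w_i=\frac{\delta_i}{S(Y_i)}\,,\qquad\hat w_i=\frac{\delta_i}{\hat S(Y_i)}\,,
\]
and the partial-data estimators for known and unknown $G$ are, respectively,
\begin{equation}\label{eq:est}
\tilde f(x)=\frac1N\sum_{i=1}^Nw_iK_J(x,Y_i)\,,\qquad\hat f(x)=\frac1N\sum_{i=1}^N\hat w_iK_J(x,Y_i)\,.
\end{equation}
Only uncensored observations contribute, so $Y_i$ may be replaced by $X_i$ in (\ref{eq:est}). For continuous $G$ we have $\hat S(Y_i)=1-\hat G(Y_i)$ whenever $\delta_i=1$, so $\hat f$ is exactly the estimator $\hat f^{PD}$ of \cite{SV}.

\subsection{Comparing the estimated weights with the true weights.}\label{weights}

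In the next lemma the lifetimes are fixed numbers, and only the censoring times are random.

\subsubsection*{Lemma 1}
Let $n\ge0$ and $0<\kappa\le1$. Consider $n$ individuals with i.i.d.\ censoring times and deterministic lifetimes $x_1,\dots,x_n$, ties allowed, such that $S(x_i)\ge\kappa$ for all $i$. Then, with $\rho=1/\kappa-1$,
\begin{equation}\label{eq:L1}
\E\Big(\sum_{i}|\hat w_i-w_i|\Big)^2\le\rho\,n\,.
\end{equation}
Moreover, $\sum_i|\E\hat w_i-1|\le\rho$.

\subsubsection*{Proof}
Let $Q=\sum_{i:\,\delta_i=1}w_i^2/\hat w_i$. We show by induction on $n$, for all censoring laws and all $\kappa$, that
\begin{equation}\label{eq:ind}
\sum_i\hat w_i\le n\,,\qquad\E\hat w_i\le1\,,\qquad\E Q\le n-1+\frac1\kappa\,.
\end{equation}
The case $n=0$ is trivial. For $n\ge1$, label the individuals so that $x_1$ is a smallest lifetime, and put
\[
p=S(x_1)\,,\qquad B=\{i:\ T_i\ge x_1\}\,,\qquad b=|B|\sim\mathrm{Bin}(n,p)\,.
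\]
All weights outside $B$ vanish. Given $B$, the $b-\delta_1<n$ individuals of $B\setminus\{1\}$ form a sample of the same kind: their censoring times are i.i.d.\ with survival function $S/p$ on $[x_1,\infty)$, and $\kappa$ becomes $\kappa/p\le1$. Mark the quantities of this smaller sample with a prime.

Suppose $b>0$. In (\ref{eq:KM}), a factor with $u<x_1$ equals $\#\{i:T_i>u\}/\#\{i:T_i\ge u\}$, so these factors telescope to $b/n$. The factors with $u\ge x_1$ count only members of $B\setminus\{1\}$. Hence $\hat S=(b/n)\hat S'$ on $[x_1,\infty)$. With the convention $\hat w_1'=w_1'=\delta_1$, this gives
\[
\hat w_i=\frac nb\,\hat w_i'\,,\qquad w_i=\frac1p\,w_i'\quad(i\in B)\,,\qquad Q=\frac{b}{np^2}\,(\delta_1+Q')\,.
\]
The last identity also holds for $b=0$. By the induction hypothesis, $\sum_i\hat w_i\le(n/b)\,b=n$, and by symmetry $\E\hat w_i\le\E[(n/b)\one_{\{i\in B\}}]=\PP(b>0)\le1$. Finally, since $\E b=np$ and $\E[b(b-1)]=n(n-1)p^2$,
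\[
\E Q\le\E\left[\frac{b}{np^2}\Big(b-1+\frac p\kappa\Big)\right]=n-1+\frac1\kappa\,.
\]
This proves (\ref{eq:ind}).

Now let $D=\sum_{i:\,\delta_i=1}(\hat w_i-w_i)^2/\hat w_i=\sum_i\hat w_i-2\sum_iw_i+Q$. Since $\E w_i=1$,
\begin{equation}\label{eq:chi}
\E D+\sum_i(1-\E\hat w_i)=\E Q-n\le\rho\,.
\end{equation}
Every term on the left is non-negative, which gives the last assertion and $\E D\le\rho$. By the Cauchy-Schwarz inequality, $(\sum_i|\hat w_i-w_i|)^2\le D\sum_i\hat w_i\le nD$, and (\ref{eq:L1}) follows. \qed

\medskip

To return to random lifetimes, condition on $\mathbf{X}=(X_1,\dots,X_N)$ and apply the lemma to $x_j=\min(X_j,t)$ for some $t\le1$. By (\ref{eq:KM}), this truncation changes neither $\hat S$ on $[0,t]$ nor the weights of the individuals with $X_j<t$. The choice $t=1$ gives
\begin{equation}\label{eq:global}
\E\Big(\sum_{i:\,X_i<1}|\hat w_i-w_i|\Big)^2\le\rho N\,,\qquad\sum_{i:\,X_i<1}\big|\E[\hat w_i\mid\mathbf{X}]-1\big|\le\rho\,.
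\end{equation}

\paragraph*{Remark}
The constant in (\ref{eq:L1}) cannot be improved. If all the $x_i$ coincide and $S(x_1)=\kappa$, the sum equals $|n-b/\kappa|\one_{\{b>0\}}$, whose second moment is $\rho n-n^2(1-\kappa)^n$.

\subsection{Properties of the Estimator when $G$ is known.}

This case is a standard variance computation.

\subsubsection*{Proposition 1}
Assume (\ref{eq:phi}) and (\ref{eq:kappa}). For all $N\ge1$ and $J\ge0$ we have $\E\tilde f(x)=f_J(x)$ and
\begin{equation}\label{eq:known}
\E\|\tilde f-f_J\|_2^2\le\frac{\theta^2}{\kappa}\,\frac{2^J}{N}\,,\qquad\mathrm{Var}\,\tilde f(x)\le\frac{\theta^2\|f\|_\infty}{\kappa}\,\frac{2^J}{N}\,.
\end{equation}
Consequently, $\tilde f$ satisfies (\ref{eq:main}) uniformly over $\mathcal{W}^s(M)$ with $C_1=\theta^2/\kappa$. For bounded $f$ and $J=J_N$, its pointwise variance is $\mathcal{O}(1/\log N)$.

\medskip

See Appendix \ref{app:1} for the proof.

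\subsection{Properties of the Estimator when $G$ is unknown.}

\subsubsection{Bias.}

Since $f_J=\E K_J(\cdot,X_i)$, we have $\E\hat f-f_J=N^{-1}\E\sum_i(\E[\hat w_i\mid\mathbf{X}]-1)K_J(\cdot,X_i)$. Thus (\ref{eq:upper}) and (\ref{eq:global}) give
\begin{equation}\label{eq:bias}
\|\E\hat f-f_J\|_2\le\frac{\rho\,\theta\,2^{J/2}}{N}\,.
\end{equation}
In particular, each fixed wavelet coefficient has bias $\mathcal{O}(N^{-1})$, which implies the bound $\mathcal{O}(N^{-1}\log N)$ of \cite[Section 2.4.1]{SV}.

\subsubsection{$\mathbb{L}_2$ Risk.}

The following is the main result.

\subsubsection*{Proposition 2}
Assume (\ref{eq:phi}) and (\ref{eq:kappa}), and let $C_1=\theta^2(1+\sqrt{1-\kappa})^2/\kappa\le4\theta^2/\kappa$. For all $N\ge1$, all $J\ge0$ and every density $f$ with $\|f\|_2<\infty$,
\begin{equation}\label{eq:oracle}
\E\|\hat f-f\|_2^2\le C_1\frac{2^J}{N}+\|f-f_J\|_2^2\,.
\end{equation}
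Consequently, with $C_2$ as in (\ref{eq:approx}),
\begin{equation}\label{eq:risk}
\sup_{f\in\mathcal{W}^s(M)}\E\|\hat f-f\|_2^2\le C_1\frac{2^J}{N}+C_2\,2^{-2sJ}\,,
\end{equation}
and the right side is $\mathcal{O}(N^{-2s/(2s+1)})$ when $2^J\asymp N^{1/(2s+1)}$.

\medskip

See Appendix \ref{app:2} for the proof.

\paragraph*{Remarks}
\begin{enumerate}[(i)]
\item Estimating $G$ multiplies the constant of Proposition 1 by at most $4$. The two constants agree when $\kappa=1$.
\item The proof of (\ref{eq:oracle}) uses only orthonormality and the first bound in (\ref{eq:upper}). It therefore applies equally to trigonometric bases, to boundary-corrected wavelets, and to wavelets on the line.
\end{enumerate}

\subsubsection{Asymptotic Normality.}

Lemma 1 also shows that estimating $G$ has no effect on the limit law at a point.

\subsubsection*{Proposition 3}
Assume (\ref{eq:phi}) and (\ref{eq:kappa}). Let $f$ and $S$ be continuous at $x\in(0,1)$, with $f(x)>0$. If $J\to\infty$ and $2^J/N\to0$, then
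\begin{equation}\label{eq:clt}
\sqrt{\frac{N}{K_J(x,x)}}\,\big(\hat f(x)-f_J(x)\big)\ \xrightarrow{\ \mathbb{D}\ }\ \mathcal{N}\Big(0,\frac{f(x)}{S(x)}\Big)\,,
\end{equation}
and the same holds for $\tilde f$. If $f\in W_2^1([0,1])$ and $J=J_N$, then $f_J(x)$ may be replaced by $f(x)$.

\medskip

See Appendix \ref{app:3} for the proof.

\section{Conclusions and Discussion.}

The whole effect of estimating the censoring distribution is controlled by (\ref{eq:chi}). Its proof conditions on the individuals who remain uncensored at the first lifetime, and then computes $\E b$ and $\E[b(b-1)]$. It needs no uniform approximation of $\hat S$ and no separate treatment of small risk sets. This is why the risk bound holds for every $N$ and up to the end of the support.

\medskip

In practice, the level $J_N$ gives a consistent estimator, but only at a logarithmic rate. The rate $N^{-2s/(2s+1)}$ is obtained at the much coarser level $2^J\asymp N^{1/(2s+1)}$. We have not considered a data-driven choice of $J$, for which see \cite{BC}, nor the rescaling by the largest observation that \cite{SV} suggests for applications.

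\appendix

\section{Proof of Proposition 1}\label{app:1}

\subsubsection*{The variance term}
On $\{X_i<1\}$ we have $\E[w_i\mid X_i]=1$ and $\E[w_i^2\mid X_i]=1/S(X_i)\le1/\kappa$. So $\tilde f(x)$ is an average of i.i.d.\ variables with mean $f_J(x)$, and
\[
\mathrm{Var}\,\tilde f(x)\le\frac{1}{\kappa N}\int_0^1K_J(x,y)^2f(y)\,dy\,.
\]
By (\ref{eq:upper}), integrating in $x$ gives the first bound in (\ref{eq:known}), and using $f\le\|f\|_\infty$ gives the second.

\subsubsection*{The approximation term}
We prove (\ref{eq:approx}) by the usual argument; compare \cite[Chapter 8]{HKPT}. Extend $f$ periodically from $[0,1)$ and put $h=2^{-J}$. By (\ref{eq:KJ}),
\begin{equation}\label{eq:unfold}
f_J(x)=\int_{-L}^{L}K(x/h,\,x/h+u)\,f(x+hu)\,du\,.
\end{equation}
Taylor's formula and (\ref{eq:phi}) give
\[
|f_J(x)-f(x)|\le\theta^2\,\frac{(Lh)^s}{(s-1)!}\int_{-L}^L\int_0^1(1-v)^{s-1}|f^{(s)}(x+vhu)|\,dv\,du\,.
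\]
Every translate of $f^{(s)}$ has norm at most $M$, so Minkowski's inequality yields (\ref{eq:approx}). Since $\tilde f\in V_J$, we have $\|\tilde f-f\|_2^2=\|\tilde f-f_J\|_2^2+\|f-f_J\|_2^2$, and (\ref{eq:main}) follows for $\tilde f$. \qed

\section{Proof of Proposition 2}\label{app:2}

By the triangle inequality and (\ref{eq:upper}),
\[
\|\hat f-\tilde f\|_2\le\frac{\theta\,2^{J/2}}{N}\sum_{i:\,X_i<1}|\hat w_i-w_i|\,.
\]
Thus (\ref{eq:global}) gives $\E\|\hat f-\tilde f\|_2^2\le\rho\,\theta^22^J/N$. Combining this with (\ref{eq:known}) by Minkowski's inequality,
\[
\E\|\hat f-f_J\|_2^2\le\big(\sqrt\rho+\sqrt{1/\kappa}\,\big)^2\,\theta^2\,\frac{2^J}{N}=C_1\frac{2^J}{N}\,.
\]
As $\hat f-f_J\in V_J$ is orthogonal to $f-f_J$, we obtain (\ref{eq:oracle}). Then (\ref{eq:approx}) gives (\ref{eq:risk}). \qed

\section{Proof of Proposition 3}\label{app:3}

For large $J$, the function $K_J(x,\cdot)$ vanishes on $[0,1)$ outside $[x-L2^{-J},x+L2^{-J}]$. Since $f$ is bounded near $x$, (\ref{eq:upper}) gives $\E|K_J(x,X_1)|=\mathcal{O}(1)$.

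\subsubsection*{Known $G$}
Let $Z_i=w_iK_J(x,X_i)/\sqrt{K_J(x,x)}$. By (\ref{eq:lower}), $\E Z_i\to0$. The function $K_J(x,\cdot)^2/K_J(x,x)$ is a probability density whose support shrinks to $x$, so
\[
\E Z_i^2=\int_0^1\frac{K_J(x,y)^2}{K_J(x,x)}\,\frac{f(y)}{S(y)}\,dy\ \longrightarrow\ \frac{f(x)}{S(x)}\,.
\]
From $K_J(x,y)^2\le K_J(x,x)K_J(y,y)$ we get $|Z_i|\le\theta2^{J/2}/\kappa=o(\sqrt N)$. Lindeberg's condition therefore holds, and (\ref{eq:clt}) follows for $\tilde f$.

\subsubsection*{Unknown $G$}
Let $R(t)=\#\{j:\ Y_j\ge t\}$. Given $\mathbf{X}$ and an index $i$ with $X_i<1$, apply Lemma 1 to the lifetimes truncated at $X_i$. In the truncated sample, each of the $R(X_i)$ individuals with $Y_j\ge X_i$ is uncensored and has the weights $1/\hat S(X_i)$ and $1/S(X_i)$. These equal $\hat w_i$ and $w_i$ if $\delta_i=1$, while $\hat w_i=w_i=0$ if $\delta_i=0$. Keeping only these individuals in (\ref{eq:L1}) and using Jensen's inequality,
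\[
\E\big[R(X_i)\,|\hat w_i-w_i|\ \big|\ \mathbf{X}\big]\le\sqrt{\rho N}\,.
\]
Since $f$ is positive near $x$, there is $t\in(x,1)$ with $\PP(X_1\ge t)>0$. For large $J$, $K_J(x,X_i)\ne0$ forces $X_i\le t$, and hence $R(t)\le R(X_i)$. Therefore
\[
\E\left[\frac{R(t)}{N}\,|\hat f(x)-\tilde f(x)|\right]\le\frac1{N^2}\sum_{i=1}^N\E\Big[|K_J(x,X_i)|\,R(X_i)\,|\hat w_i-w_i|\Big]\le\sqrt{\frac\rho N}\;\E|K_J(x,X_1)|\,.
\]
By the law of large numbers, $R(t)/N\to\PP(X_1\ge t)S(t)>0$. So $\hat f(x)-\tilde f(x)=\mathcal{O}_{\PP}(N^{-1/2})$. As $K_J(x,x)\to\infty$, Slutsky's theorem gives (\ref{eq:clt}) for $\hat f$.

\subsubsection*{Centering}
If $f\in W_2^1([0,1])$, then $|f(y)-f(z)|\le\|f'\|_2|y-z|^{1/2}$ on $[0,1]$. By (\ref{eq:unfold}) and (\ref{eq:phi}),
\begin{equation}\label{eq:holder}
|f_J(z)-f(z)|=\mathcal{O}(2^{-J/2})\quad\text{uniformly for }L2^{-J}<z<1-L2^{-J}\,.
\end{equation}
Replacing $f_J(x)$ by $f(x)$ thus changes the left side of (\ref{eq:clt}) by $\mathcal{O}(\sqrt N\,2^{-J})$, which tends to zero for $J=J_N$. \qed

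\section{Necessity of the corrections}\label{app:corr}

This appendix is not used in the proofs above. It applies to both $\hat f$ and $\tilde f$.

\subsubsection*{(a) The rate at $J=J_N$}
Let $f\in W_2^1([0,1])$, periodic or not, with $\int_0^1f>0$. This includes every density considered in \cite{SV}. We claim that
\[
\E\|\hat f-f\|_2^2\asymp\frac{1}{\log N}\qquad\text{for }J=J_N\,.
\]
By (\ref{eq:upper}), $f_J$ is bounded uniformly in $J$. Together with (\ref{eq:holder}), this gives $\|f-f_J\|_2^2=\mathcal{O}(2^{-J})$. Since $2^{J_N}\asymp N/\log N$, the upper bound follows from Propositions 1 and 2.

For the lower bound, note that $S$ has at most countably many discontinuities, so (\ref{eq:clt}) holds at almost every $x$ with $f(x)>0$. Second moments are lower semicontinuous under convergence in distribution. Hence (\ref{eq:lower}) and Fatou's lemma give
\[
\liminf_{N\to\infty}\frac{N}{2^{J_N}}\,\E\|\hat f-f\|_2^2\ge\frac1{2L}\int_0^1\frac{f(x)}{S(x)}\,dx>0\,.
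\]
So the rate $\mathcal{O}(N^{-s}\log^sN)$ fails for every such $f$.

\subsubsection*{(b) The Sobolev class}
The risk is at least $\|f-f_J\|_2^2$. By (\ref{eq:upper}), $\|f_J\|_2\le\theta2^{J/2}$ for every density, whereas smooth densities can have arbitrarily large $\|f\|_2$. Thus the supremum of the risk over the whole Sobolev space is infinite, and a bound on the norm is needed.

To see that periodicity is needed, let $\phi$ be continuous, $s\ge2$, and $f(x)=2x$ on $[0,1]$. The periodic extension of $f$ equals $2x+2\cdot\one_{\{x<0\}}$ on $(-1,1)$. For $2^J>2L$ and $|x|<L2^{-J}$, (\ref{eq:unfold}) and (\ref{eq:phi}) give
\[
f_J(x)-f(x)=2q(2^Jx)\,,\qquad q(u)=\int_{-\infty}^0K(u,v)\,dv-\one_{\{u<0\}}\,.
\]
The function $q$ is continuous except for a jump at $0$, so $c=\int_{-L}^Lq^2>0$ and $\|f-f_J\|_2^2\ge4c\,2^{-J}$. Letting $N\to\infty$ and then $J\to\infty$ shows that (\ref{eq:main}) fails for this $f$, whatever the constants.

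\subsubsection*{(c) The normalization of the limit law}
By Proposition 3 and (\ref{eq:lower}), for $J=J_N$ the variable $\sqrt N(\hat f(x)-f(x))$ fluctuates on the scale $2^{J/2}$, so it has no limit in distribution. The variance printed in \cite[Proposition 3]{SV} does not give this scale either. In the notation of that paper, if there is no censoring and $f$ is a positive constant on $[0,1]$, then $\sigma_{Jk}^2=0$ and $\sigma_{J,kl}=-c_{Jk}c_{Jl}=\mathcal{O}(2^{-J})$ for $k\ne l$. Since $\sum_k|\phi_{Jk}^{per}(x)|\le\theta2^{J/2}$, the printed variance stays bounded as $J\to\infty$.

\end{document}
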